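# On the Number of Linear Queries Needed to Reconstruct Counts from Generalized Private Threshold Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized private threshold testing (GPTT) is a variant of the sparse vector technique with no limit on the number of positive answers. Chen and Machanavajjhala showed that it is not differentially private, and used $k^2$ difference queries to reconstruct small counts in a histogram with $k$ cells. We ask how far this attack can be improved.

We consider attacks that submit one batch of linear queries, with offsets allowed. They must recover the small counts of any histogram with at most $n$ entries, erring on at most $\min(n,k)/100$ cells. We determine the optimal number of queries up to an absolute constant whenever $\min(n,k)\ge\max\{100,\ 1+1/\epsilon_1+1/\epsilon_2+1/\epsilon_2^2\}$, where $1/\epsilon_1$ and $1/\epsilon_2$ are the scales of the threshold noise and the query noise. For $n\le k$ and $\epsilon_1=\epsilon\le 1/2$, the answer is $\Theta(n\ln(2k/n)/\sqrt\epsilon)$ without query noise, and $\Theta(n\ln(2k/n)/(\epsilon\ln(1/\epsilon)))$ when $\epsilon_2=\epsilon$. An interactive attacker needs only $\Theta(n\ln(2k/n))$ queries in both cases. Our attack runs in polynomial time. The lower bound uses histograms with power-law counts, whose large cells mask the small ones.

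## 1 Introduction

The sparse vector technique [1] tests a stream of queries against a noisy threshold and stops after a fixed number of positive answers. Several later variants dropped the stopping rule. Chen and Machanavajjhala [2] modeled them as *generalized private threshold testing* (GPTT) and showed that their privacy claims are false.

They also gave an attack that recovers small counts exactly. Such counts matter because a cell with count one singles out an individual. The attack submits the differences of all $k^2$ pairs of cells. Its guarantee requires every count in an initial range to occur in the data. A second attack drops this assumption but also uses the Laplace mechanism. Query noise is handled by repeating each query sufficiently often. This leaves open how many queries reconstruction really takes, and how much the two sources of noise slow it down.

We answer these questions for linear queries submitted in one batch, the setting of the attack in [2]. Apart from a lower bound on $\min(n,k)$, given in Theorem 1, we assume nothing about the parameters. Our contributions are the following:

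- We prove a lower bound for every such attack, even one that only has to find most cells with count one.
- We give a matching polynomial-time attack. It uses only the output of GPTT and works for every histogram with at most $n$ entries.
- For $n\le k$, we show that the extra cost due to noise disappears if the attacker may interact. For $n$ at least the square of the noise scale, it also disappears if the histogram is binary or the queries may be nonlinear.

**Organization:** Section 2 fixes notation. Section 3 defines the attack model, states the main theorem and compares it with prior work. Section 4 proves the lower bound. Section 5 gives the attack and its extensions.

## 2 Preliminaries

**Databases:** A database is a histogram $\mathbf x\in\mathbb N^k$ with $\sum_u x_u\le n$. We write $S_1=\{u:x_u=1\}$. Logarithms are natural. The letter $C$ and all asymptotic notation stand for absolute constants unless we say otherwise.

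**Linear Queries:** A *linear query* is $q(\mathbf x)=\langle \mathbf a,\mathbf x\rangle-\tau$, with $\mathbf a\in[-1,1]^k$ and an *offset* $\tau\in\mathbb R$. It has sensitivity at most 1. Counting queries and the difference queries of [2] are examples. Allowing offsets is the same as giving each query its own threshold [3].

**Two Inequalities:** For a real random variable $Y$, let $Q(Y,w)=\sup_z P[z\le Y\le z+w]$. *Esseen's inequality* [4, Lemma 1.16] states that for every $w>0$,
$$Q(Y,w)\le Cw\int_{-1/w}^{1/w}|E e^{itY}|\,dt .$$

We also use *Fano's inequality for lists*. Let $U$ be uniform on $k$ cells. Suppose a list of size at most $M\le k$, computed from an observation $O$, contains $U$ with probability $\beta$. Then $I(U;O)\ge\beta\ln(k/M)-\ln2$.

## 3 Attacks on Generalized Private Threshold Testing

Let $b_1=1/\epsilon_1>0$ and $b_2=1/\epsilon_2\ge0$. GPTT draws $\rho\sim Lap(b_1)$ once and an independent $\nu_i\sim Lap(b_2)$ for each query. It answers
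$$v_i=\top\iff q_i(\mathbf x)+\nu_i\ge\rho ,$$
and $v_i=\bot$ otherwise. We have absorbed the public threshold into the offsets. The case $b_2=0$ means that queries are not perturbed.

A *batch attack* knows $n,k,\epsilon_1,\epsilon_2$. It chooses $m$ linear queries, possibly at random, and sees the output of one run of GPTT. Its cost is governed by the following quantities:
$$s=\min(n,k),\qquad \lambda=n/s,\qquad B=1+b_1+b_2,\qquad W=B+\lambda b_2^2,$$
$$\Lambda=1+\ln(W/B),\qquad \Phi=\frac{\sqrt{\lambda W}}{\Lambda},\qquad \Psi=\min\{\Phi,\ B(1+b_2)\}.$$

*Recovering the small count* of a cell $u$ means outputting $\min(x_u,\lfloor B\rfloor+1)$. Thus counts up to $B$ are reported exactly, and the rest are reported as large. Since $B>1$, this decides whether $u\in S_1$.

**Theorem 1.** *Let $s\ge\max\{100,B+b_2^2\}$. Consider batch attacks that, for every histogram with at most $n$ entries, recover the small counts of all but $s/100$ cells with probability at least $0.9$. The least number of queries of such an attack is*
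$$\Theta\big(s\,\Psi\ln(2k/s)\big).$$

Theorem 1 follows from Theorems 2 and 3. Table 1 evaluates it for the noise settings of Stoddard et al. [5] and Chen et al. [6].

| Setting | $n\le k$ | $n>k$ |
|---|---|---|
| $\epsilon_1=\epsilon,\ \epsilon_2=\infty$ | $\dfrac{n\ln(2k/n)}{\sqrt\epsilon}$ | $\min\left\{\sqrt{\dfrac{nk}{\epsilon}},\ \dfrac k\epsilon\right\}$ |
| $\epsilon_1=\epsilon_2=\epsilon$ | $\dfrac{n\ln(2k/n)}{\epsilon\ln(1/\epsilon)}$ | $\min\left\{\dfrac{n}{\epsilon\ln(1/\epsilon)},\ \dfrac{k}{\epsilon^2}\right\}$ |

*Table 1: The optimal number of queries, up to constants, for $\epsilon\le1/2$ under the hypothesis of Theorem 1.*

### 3.1 Comparison with Prior Work

Lyu, Su and Li [3] found a gap in the non-privacy proof of [2]. The conclusion stands, and another proof is due to Zhang, Xiao and Xie [7]. Those results concern distinguishing two neighboring databases. Reconstruction attacks go back to Dinur and Nissim [8], whose attacker sees noisy numerical answers.

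The closest quantitative results come from one-bit compressed sensing. Mazumdar and Sangwan [9] study $n$-sparse *binary* vectors, with a known threshold and Gaussian noise of variance $\sigma^2$. They prove the bounds $O((n+\sigma^2)\log k)$ and $\Omega((n+\sigma^2)\log(k/n))$. Once $n\ge\sigma^2$, the noise has no effect on these bounds. Theorem 1 shows that for general histograms it costs a factor $\Psi$, however large $n$ is. We know of no earlier lower bound with this factor.

Hellström et al. [10] estimate histograms from signs of Gaussian projections. Bansal et al. [11] study how large coordinates hide small ones in noiseless universal recovery. Lau and Scarlett [12] separate adaptive from non-adaptive threshold queries for a scalar mean.

Our attack borrows three ideas: random offsets [13], correlating the answers with the coefficients [14], and refining an estimate in stages [15]. In [15] the offsets are chosen adaptively. We instead select useful offsets from the batch after it has been answered.

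## 4 No Batch Attack Uses Fewer Queries

**Theorem 2.** *Let $s\ge100$. Suppose that for every histogram with at most $n$ entries, a batch attack outputs with probability at least $0.9$ a set that differs from $S_1$ in at most $s/100$ cells. Then it uses $\Omega(s\Psi\ln(2k/s))$ queries.*

We construct a random histogram about which every linear query reveals only $O(1/\Psi)$ nats. This holds even if the attacker is told $\rho$ and all the large counts.

**Reducing to $\lambda\le B\Lambda$:** Regard $W,\Lambda,\Phi,\Psi$ as functions of a real parameter $\lambda\ge1$, with $s$ and $k$ fixed. If $\lambda>B\Lambda(\lambda)$, continuity gives $\lambda'\in[1,\lambda)$ with $\lambda'=B\Lambda'$, where $\Lambda'=\Lambda(\lambda')$. Then $\Lambda'=1+\ln(1+\Lambda'b_2^2)\le1+\Lambda'b_2^2$. Therefore
$$\Phi(\lambda')^2=B^2(1/\Lambda'+b_2^2)\ge B^2\max(1,b_2^2),$$
and so $\Psi(\lambda')\ge\Psi(\lambda)/2$. An attack for $\lambda s$ entries also works for $\lambda's$ entries. We may thus assume $\lambda\le B\Lambda$, with $n=\lambda s$ possibly not an integer.

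**The Random Histogram:** Let $\ell=\lceil s/10\rceil\le0.11s$ and $\kappa=n/(300\Lambda)$. The histogram has two independent parts.

- There are $\ell$ *light entries*, placed in independent uniform cells $\mathbf U=(U_1,\dots,U_\ell)$.
- For each integer $w\in[B,3W]$, there is an independent $\mathrm{Poisson}(\kappa/w^2)$ number of *groups* of $w$ entries. Each group is placed in one independent uniform cell.

The expected number of entries in groups is $\kappa\sum_w1/w\le3\kappa\Lambda=n/100$. By Markov's inequality, the histogram has at most $n$ entries with probability at least $0.98$. The expected number of groups is at most $2\kappa/B\le s/150$, because $\lambda\le B\Lambda$.

Let $\mathcal G$ consist of the groups, their cells, $\rho$, and the attacker's coins.

**One Query:** Fix the coins and one query with coefficients $\mathbf a$. Let $A=a_U$ for a uniform cell $U$, and put
$$\sigma^2=sEA^2,\qquad \sigma_1=\max(\sigma,1),\qquad \xi=\sigma_1+b_2,\qquad X=\sum_{j\le\ell}(a_{U_j}-EA).$$
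Then $EX^2\le\sigma^2$. Let $Y$ be the contribution of the groups to $\langle\mathbf a,\mathbf x\rangle$. The answer is $\top$ exactly when $X+Z+\nu\ge0$, where $Z$ is $Y-\rho$ plus a constant. Define
$$g(z)=I\big(X;\mathbf 1[X+z+\nu\ge0]\big).$$

**Lemma 1.** $g(z)\le C(\sigma_1/\xi)^2(1+|z|/\xi)^{-3/2}$.

*Proof.* First suppose $\sigma_1\ge b_2$, so that $\sigma_1/\xi\ge1/2$. The answer differs from $\mathbf 1[z\ge0]$ only if $|X+\nu|\ge|z|$. By Chebyshev's inequality, the probability $\pi$ that it differs is at most $\min(1,2\xi^2/z^2)$. The entropy of the answer is at most $C\pi^{3/4}$, which gives the claim.

Now suppose $\sigma_1<b_2$, and let $F$ be the distribution function of $\nu$. The mutual information is at most the expected divergence of the answer from a Bernoulli variable with mean $F(z)$. Bounding this divergence by the $\chi^2$-divergence gives
$$g(z)\le E\,\frac{(F(z+X)-F(z))^2}{F(z)(1-F(z))}\le\frac{e^{-|z|/b_2}}{b_2^2}\,E\big[X^2e^{2|X|/b_2}\big].$$
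The second step uses $|F(z+X)-F(z)|\le\frac{|X|}{2b_2}e^{(|X|-|z|)/b_2}$ and $F(z)(1-F(z))\ge\frac14e^{-|z|/b_2}$.

Next, $X^2e^{2|X|/b_2}\le\sigma_1^2e^{3|X|/\sigma_1}$. The variable $3X/\sigma_1$ is a sum of independent centered terms bounded by 6, with total variance at most 9. Since $e^t\le1+t+Ct^2$ on $[-6,6]$, we get $Ee^{\pm3X/\sigma_1}\le C$. The claim follows because $\xi/2\le b_2\le\xi$. ∎

The next lemma shows that the groups spread out the value of every query, whatever its coefficients.

**Lemma 2.** *If $\sigma>0$, then*
$$\frac{Q(Y,B)}{B}\le C\left(\min\Big\{\frac1B,\frac{\Lambda}{\lambda\sigma^2}\Big\}+\frac1\sigma\sqrt{\frac{\Lambda}{\lambda W}}\right).$$

*Proof.* Since $Y$ is compound Poisson,
$$|Ee^{itY}|=\exp\Big(-\kappa\sum_w w^{-2}\,E[1-\cos(twA)]\Big).$$
Let $0<|t|\le1/B$ and $M=\min(W,1/|t|)\ge B$. The interval $[B,3M]$ contains at least $M$ integers $w$. For each of them $|twA|\le3$, so $1-\cos(twA)\ge(twA)^2/5$. Hence
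$$|Ee^{itY}|\le\exp\big(-S\min\{|t|,Wt^2\}\big),\qquad S=\frac{\kappa EA^2}5=\frac{\lambda\sigma^2}{1500\Lambda}.$$
Esseen's inequality gives $Q(Y,B)/B\le C\big(1/S+1/\sqrt{SW}\big)$. Combining this with $Q(Y,B)\le1$ proves the lemma. ∎

**Lemma 3.** *Every answer satisfies $I(\mathbf U;v_i\mid\mathcal G)\le C/\Psi$.*

*Proof.* For fixed coins, this information equals $Eg(Z)$. Summing Lemma 1 over consecutive intervals of length $\xi$ gives $Eg(Z)\le C(\sigma_1/\xi)^2Q(Z,\xi)$.

We claim that $Q(Z,\xi)\le4(\xi/B)Q(Y,B)$. If $\xi\ge B/2$, then $Q(Z,\xi)\le Q(Y,\xi)\le\lceil\xi/B\rceil Q(Y,B)$, which suffices. Otherwise $b_1\ge B-\xi>B/2$. The density of $Y-\rho$ at any point $z$ is then at most
$$\frac1BEe^{-|Y-z|/B}\le\frac{2}{B}\sum_{j\ge0}e^{-j}\,Q(Y,B)\le\frac4BQ(Y,B).$$
This proves the claim, and so
$$Eg(Z)\le C\,\frac{\sigma_1^2}{\xi}\cdot\frac{Q(Y,B)}B .$$

If $\sigma<1$, the right side is at most $C/(B(1+b_2))\le C/\Psi$.

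If $\sigma\ge1$, then $\sigma_1^2/\xi\le\min(\sigma,\sigma^2/b_2)$, and we apply Lemma 2. Its second term contributes at most $C\sqrt{\Lambda/(\lambda W)}\le C/\Phi$. Its first term contributes at most $C\Lambda/(\lambda b_2)$, read as $\infty$ if $b_2=0$. Bounding the minimum by the geometric mean shows that the first term also contributes at most $C\sqrt{\Lambda/(\lambda B)}$. Since $\max(\lambda b_2,\sqrt{\lambda B})\ge\sqrt{\lambda W/2}$, the smaller of these two bounds is at most $C/\Phi$. ∎

*Proof of Theorem 2.* The answers are independent given $\mathbf U$ and $\mathcal G$. By Lemma 3,
$$I(\mathbf U;\mathbf v\mid\mathcal G)\le\sum_iI(\mathbf U;v_i\mid\mathcal G)\le Cm/\Psi .\tag{1}$$

Let $\mathcal L$ be the attacker's output if it has at most $s/8$ cells, and the empty set otherwise. With probability at least $0.98\cdot0.9$, the output is within $s/100$ cells of $S_1$. Groups have size at least 2, so $|S_1|\le\ell$, and on this event the output equals $\mathcal L$.

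Let $D$ be the number of light entries that share their cell with another entry. Then $ED\le\ell\,(\ell-1+s/150)/k\le0.11\ell$. On the event above, at least $0.9\ell-D$ indices $j$ have $U_j\in\mathcal L$. The average over $j$ of $P[U_j\in\mathcal L]$ is therefore at least $0.9\cdot0.882-0.11>2/3$.

The $U_j$ are independent of each other and of $\mathcal G$. By Fano's inequality,
$$I(\mathbf U;\mathbf v\mid\mathcal G)\ge\sum_jI(U_j;\mathbf v,\mathcal G)\ge\ell\Big(\tfrac23\ln\tfrac{8k}s-\ln2\Big)\ge\tfrac23\,\ell\ln\tfrac{2k}s.\tag{2}$$
Comparing (1) and (2) proves the theorem. ∎

### 4.1 Intuition

Informally, take $n\le k$ and a query that touches about $T$ entries. The light entries move its value by about $\sqrt T$. The answer is useful only if everything else lands within about $\sqrt T+b_2$ of the threshold. The noise spreads that position over a range $B$. For $T\le W$, the groups spread it over a range $T/\Lambda$.

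Without query noise, the best choice is $T\approx B$, and one answer in $\sqrt B$ is useful. When $b_2\approx B$, all choices from $T\approx\Lambda B$ to $T\approx B^2$ give about $\Lambda/b_2$ nats. The logarithm appears because the histogram must divide its entries among $\Lambda$ scales.

The frequencies $1/w^2$ are those of Zipf's law. Zipfian data were named in [2] as a favorable case for the attack there. Measured by the number of queries, a truncated Zipf law is a worst case.

## 5 Reconstructing the Data with the Optimal Number of Queries

**Theorem 3.** *Let $s\ge B+b_2^2$ and $1/2\le r\le s$. There is a batch attack with $m=O(s\Psi\ln(2k/r))$ queries and $O(mk)$ arithmetic operations that, for every histogram with at most $n$ entries, recovers the small counts of all but at most $r$ cells with probability at least $0.96$.*

Taking $r=s/100$ gives the upper bound in Theorem 1. Taking $r=1/2$ recovers every small count. That case is optimal when $n\ge100$ and $k\ge n^{1+\gamma}$, up to a constant depending on $\gamma>0$.

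The attack first locates the noisy threshold. It then runs a search on all cells in parallel, deciding each step by a vote. Put $\Gamma=2000$ and $h=\sqrt{W/\lambda}$. We will use the elementary facts
$$b_2\le h\le B,\qquad n\ge W,\qquad s\Phi=nh/\Lambda,\qquad\Phi\ge0.8\sqrt{\lambda B}.$$

**Locating the Threshold:** Let $j_0=\lceil4B\rceil$. Submit the constant queries $-j$ for all integers $|j|\le j_0$. Let $\hat\rho$ be $j_0+1$ minus the number of positive answers.

With probability at least $0.98$ we have $|\rho|\le4B$. Without query noise, $\hat\rho$ would then equal $\lceil\rho\rceil$. If $b_2>0$, the expected number of answers flipped by noise is at most $\sum_j\frac12e^{-|j+\rho|/b_2}\le1+b_2$. By Markov's inequality, with probability at least $0.97$,
$$|\hat\rho-\rho|\le101(1+b_2)\quad\text{and}\quad|\hat\rho|\le105B.\tag{3}$$
From now on we fix $\rho$ and $\hat\rho$ satisfying (3).

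**Voting:** A random query has *type* $(p,L)$ if it is drawn as follows. Each $a_w$ is independently $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. The offset $\tau$ is independent and uniform on $[-4L,4L]$. We write answers as $v=\pm1$.

Let $\mathbf y\ge0$ be an estimate of $\mathbf x$, and let $\omega$ be a *window*. To compare $x_u$ with a number $t$, put
$$R=\sum_{w\ne u}a_wy_w,\qquad\mu=a_ut+R-\hat\rho-\tau .$$
The *vote* of the query is $a_uv$ if $|R|\le L$ and $|\mu|\le\omega$, and $0$ otherwise.

**Definition 1.** A type $(p,L)$ is *admissible* for $(\mathbf y,\omega)$ if $1000(1+b_2)\le\omega\le L$ and $L\ge\Gamma B$, and some set $\mathcal H$ of cells satisfies

- (a) $p|\mathcal H|\le1/8$,
- (b) $p\sum_w\min(1,y_w^2/L^2)\le1/8$,
- (c) $p\sum_{w\notin\mathcal H}(x_w-y_w)^2\le\omega^2/32$.

**Lemma 4.** *Take independent queries of admissible types $(p_i,L_i)$. Let $|t|\le\min_iL_i$ and $0<d\le\omega$, and suppose $|x_u-t|\ge d$. The sum of the votes has the strict sign of $x_u-t$, except with probability at most*
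$$\exp\Big(-\frac{d^2}{256\,\omega}\sum_i\frac{p_i}{L_i}\Big).$$

*Proof.* Suppose $D=x_u-t\ge d$; the other case is symmetric. For one query, let
$$N=\sum_{w\ne u}a_w(x_w-y_w)+\nu+\hat\rho-\rho .$$
Then $v=1$ exactly when $\mu+a_uD+N\ge0$. The pair $(R,N)$ is independent of $(a_u,\tau)$.

Condition (b) gives $P[|R|>L]\le1/8$: use a union bound for cells with $y_w>L$ and Chebyshev's inequality for the others. By (a), some cell of $\mathcal H$ has a nonzero coefficient with probability at most $1/8$. Without the terms from $\mathcal H$, the second moment of $N$ is at most $\omega^2/16$, by (c) and (3). Hence
$$P\big[|R|\le L,\ |N|\le\omega/2\big]\ge1-\tfrac18-\tfrac18-\tfrac14=\tfrac12 .$$

When $|R|\le L$, we have $|a_ut+R-\hat\rho|\le3L$, so $\mu$ has density $1/(8L)$ on $[-\omega,\omega]$. Let $V$ be the vote. Pairing the cases $a_u=1$ and $a_u=-1$ gives
$$EV=\frac p{8L}\,E\Big[\mathbf 1[|R|\le L]\cdot\mathrm{length}\big([-\omega,\omega]\cap[-N-D,-N+D]\big)\Big].$$
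The length is at least $d$ when $|N|\le\omega/2$. Thus $EV\ge pd/(16L)$. Also $EV^2\le p\omega/(4L)$.

With $\theta=d/(8\omega)$, we obtain
$$Ee^{-\theta V}\le1-\theta EV+\theta^2EV^2\le\exp\big(-pd^2/(256\,\omega L)\big).$$
Multiply over the queries and apply Markov's inequality. ∎

**The Attack:** The attack uses an integer cap $K$. It has one *stage* for each width $\eta=K,\frac34K,(\frac34)^2K,\dots$ with $\eta\ge1$. Each stage has a window $\omega$ and its own independent block of queries. Put
$$\delta_\eta=\frac r{400k\eta^3},\qquad T_\eta=\frac{4096\,\omega}{\eta^2}\ln\frac1{\delta_\eta}.$$
We use one of two designs.

*Sparse design.* Take $K=\lfloor B\rfloor+1$ and $\omega=\Gamma\min\{\eta(1+b_2),K\}$. Each block has $\lceil T_\eta L/p\rceil$ queries of type $(p,L)=(1/(8k),\Gamma K)$.

*Main design, for $h\ge1$.* Take $K=\lfloor W\rfloor+1$ and $\omega=\Gamma\min\{\eta h,\sqrt{\eta K}\}$. A stage is *fine* if $\Lambda\ge\Lambda_0$ and $\eta\le\Lambda^2$, and *coarse* otherwise.

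- A coarse block has $\lceil T_\eta L/p\rceil$ queries of type $(p,L)=(K/(8n),\Gamma K)$.
- Let $J=\lfloor\Lambda/2\rfloor$. For each $i=1,\dots,J$, a fine block has $\lceil2T_\eta L_i/(Jp_i)\rceil$ queries of type $(p_i,L_i)$, where
$$L_i=2^i\,\Gamma\Lambda^2B,\qquad p_i=\frac{JL_i}{128n}.$$

Here $\Lambda_0\ge2$ is an absolute constant such that $\Lambda\ge\Lambda_0$ implies $W\ge\Lambda^4$ and
$$p_Jn\le W/(8\Lambda^4).\tag{4}$$
It exists because $W=e^{\Lambda-1}B$ while $2^J\le e^{\Lambda/2}$.

> **Algorithm 1: Reconstruction by Voting**
>
> 1. Submit the constant queries and all blocks to GPTT in one batch.
> 2. Compute $\hat\rho$ and set $\mathbf y\gets\mathbf 0$.
> 3. For each width $\eta$, in decreasing order:
>    - If the stage is fine, skip the cells with $y_u>B$, and use only the types that satisfy (b).
>    - For each remaining cell $u$, add up the votes of the block for $t=y_u+\eta/2$.
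>    - For all cells whose sum is positive, simultaneously set $y_u\gets y_u+\eta/4$.
> 4. Output $\min(\lceil y_u\rceil,\lfloor B\rfloor+1)$ for each cell $u$.

Let $\bar x_u=\min(x_u,K)$. Each cell has an interval, initially $[0,K]$. A stage that processes $u$ replaces $[y_u,y_u+\eta]$ by its lower or upper three quarters. We call $u$ *spoiled* once its interval ceases to contain $\bar x_u$, and we *charge* it $\eta^2$, where $\eta$ is the width of the stage at which this happens. The intervals are nested, so $|y_u-\bar x_u|\le\eta$ from then on.

**Lemma 5.** *Suppose the total charge before a stage is at most $r$. Then the queries used in that stage have admissible types and satisfy $\sum_ip_i/L_i\ge T_\eta$.*

*Proof.* In the sparse design, take $\mathcal H$ to be all cells. Every requirement then follows directly from the definitions.

In the main design, take $\mathcal H=\{w:x_w>K\}$, so that $|\mathcal H|\le n/K$. We have $\omega\ge\Gamma h\ge1000(1+b_2)$. An unspoiled cell has $y_w\le x_w$, so $\sum_wy_w\le n+r\le2n$. Spoiled cells contribute at most $r\le s$ to the sum in (c).

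*Coarse stages.* Here $\omega\le\Gamma K=L$, and (a) is immediate. Condition (b) follows from $\sum_w y_w^2\le2nK$. An unspoiled cell outside $\mathcal H$ has $0\le x_w-y_w\le\min(\eta,x_w)$, and at most $s$ cells are nonempty. Therefore
$$p\sum_{w\notin\mathcal H}(x_w-y_w)^2\le\frac K{8n}\cdot2\min(s\eta^2,n\eta)\le\tfrac12\min(h^2\eta^2,\eta K)\le\frac{\omega^2}{32},$$
where we used $K\le2W$.

*Fine stages.* Here $\omega\le\Gamma\Lambda^2B\le L_i$, and (a) follows from (4). Every unspoiled cell outside $\mathcal H$, skipped or not, has $0\le x_w-y_w\le\min(\Lambda^2,x_w)$. By (4), the left side of (c) is at most $p_i\cdot2s\Lambda^4\le h^2/4\le\omega^2/32$.

For (b), the $L_i$ double, so $\sum_i\min(L_i,y^2/L_i)\le4y$ for every $y\ge0$. Hence
$$\sum_{i=1}^Jp_i\sum_w\min(1,y_w^2/L_i^2)\le\frac J{128n}\cdot4\sum_wy_w\le\frac J{16}.$$
At least half of the $J$ types therefore satisfy (b). Each of them contributes at least $2T_\eta/J$ to $\sum p_i/L_i$. ∎

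*Proof of Theorem 3.* We first prove correctness for both designs. Suppose the total charge before a stage is at most $r$. A cell is spoiled in that stage only if $|x_u-t|\ge\eta/4$ and the vote fails to have the sign of $x_u-t$. We have $\eta/4\le\omega$. Also $t\le K\le L$ outside fine stages, and $t\le B+\Lambda^2\le L_i$ in fine stages. The block is independent of the current $\mathbf y$. By Lemmas 4 and 5, each cell is spoiled with probability at most $\delta_\eta$.

Count charges up to and including the first stage at which the total exceeds $r$. Their expectation is at most
$$\sum_\eta k\,\delta_\eta\,\eta^2=\frac r{400}\sum_\eta\frac1\eta\le\frac r{100}.$$
So with probability at least $0.99$ the total charge is at most $r$, and at most $r$ cells are spoiled.

An unspoiled cell that is never skipped ends with an interval of length less than 1, so $\lceil y_u\rceil=\bar x_u$. An unspoiled cell that is skipped has $x_u\ge y_u>B$. Both receive the correct output. Together with (3), the success probability is at least $0.96$.

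We now count queries. Every block size is at least 1 before rounding, so rounding costs at most a factor 2. The widths are geometric, so
$$\sum_\eta\eta^{-1}\ln(1/\delta_\eta)=O(\ln(2k/r)).$$
When $\Lambda\ge\Lambda_0$, the same sum restricted to $\eta>\Lambda^2$ is $O(\Lambda^{-1}\ln(2k/r))$. The block sizes are as follows:

| Block | Number of queries |
|---|---|
| sparse | $O\big(kB(1+b_2)\,\eta^{-1}\ln(1/\delta_\eta)\big)$ |
| coarse | $O\big(nh\,\eta^{-1}\ln(1/\delta_\eta)\big)$ |
| fine | $O\big((nh/\Lambda)\,\eta^{-1}\ln(1/\delta_\eta)\big)$ |

Thus the sparse design uses $O(kB(1+b_2)\ln(2k/r))$ queries, and the main design uses $O(s\Phi\ln(2k/r))$. The $O(B)$ constant queries are absorbed, since $B\le s$ and $\Psi\ge0.8$.

It remains to choose a design. If $\lambda=1$, then $h\ge1$ and $\Psi=\Phi$, and we use the main design. If $\lambda>1$, then $s=k$. When $h\ge1$ we use the cheaper design. When $h<1$ we have $b_2<1$ and $\lambda>B$, so $\Phi\ge0.4B(1+b_2)$ and the sparse design suffices.

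Finally, all the votes of one query can be computed from $\langle\mathbf a,\mathbf y\rangle$ in $O(k)$ operations. ∎

### 5.1 Extensions

The attack can go on to recover the large counts.

**Corollary 1.** *Let $B+b_2^2\le n\le k$. A batch attack with $O(n\Psi(\ln k+\ln^2n))$ queries recovers the whole histogram exactly with probability at least $0.9$. This is optimal when $n\ge100$ and $\ln k\ge\ln^2n$.*

*Proof.* Apply Theorem 3 with $r=1/2$, and let $G=\lceil W\rceil$. Suppose $\min(x_u,K_0)$ is known for all $u$, where $B<K_0<n$ is an integer. We raise the cap to $K=\min(n,GK_0)\ge W$. Set $y_u=x_u$ on cells with $x_u<K_0$. On the at most $n/K_0$ other cells, start from $y_u=0$ and run coarse stages with cap $K$.

While no cell is spoiled, the left side of (c) is at most
$$\frac K{8n}\min(n\eta^2/K_0,\,n\eta)\le\tfrac14\min(h^2\eta^2,\eta K)\le\omega^2/32 .$$
The other requirements hold as in Lemma 5.

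The caps are fixed in advance, so all blocks can be submitted in the original batch. There are $O(n\ln^2n)$ comparisons in total. Replacing $\delta_\eta$ by $n^{-C}$ makes all of them succeed with probability at least $0.99$. Each raise then costs $O(nh\ln n)$ queries. The cap reaches $n$ after $O(\ln n/\ln G)=O(\ln n/\Lambda)$ raises, and $h/\Lambda=\Psi$. Optimality follows from Theorem 2. ∎

The factor $\Psi$ depends on the queries being fixed in advance.

**Corollary 2.** *Let $\max\{100,B+b_2^2\}\le n\le k$. If the attacker sees each answer before choosing the next linear query, within one run of GPTT, the task in Theorem 1 takes $\Theta(n\ln(2k/n))$ queries.*

*Proof.* Use the main design with $r=n/100$ and every stage coarse. A query can cast a nonzero vote only if $|\langle\mathbf a,\mathbf y\rangle-\hat\rho-\tau|\le2\omega$. Submit only those queries. Each query qualifies with probability at most $\omega/(2L)$.

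Since $\omega^2\le\Gamma^2\eta K$, a stage submits $O(T_\eta\omega/p)=O(n\eta^{-1}\ln(1/\delta_\eta))$ queries in expectation. The expected total is $O(n\ln(2k/n))$. Stopping at 100 times this bound loses probability at most $0.01$.

For the lower bound, inequality (2) also holds for interactive attacks, and $m$ answers carry at most $m\ln2$ nats. ∎

The factor also depends on the presence of large counts and on the linearity of the queries.

**Corollary 3.** *Let $B^2\le n\le k$ and $1/2\le r\le n$. If $\mathbf x\in\{0,1\}^k$, then one batch of $O(n\ln(2k/r))$ linear queries recovers all but $r$ cells with probability at least $0.9$. For arbitrary $\mathbf x$, the same number of nonlinear queries of sensitivity 1 recovers $S_1$ up to $r$ errors with the same probability.*

*Proof.* Apply Lemma 4 with $\mathbf y=\mathbf 0$, $t=d=1/2$, $p=1$, $\mathcal H=\emptyset$ and $\omega=L=\Gamma\sqrt n$. With $O(n\ln(2k/r))$ queries, each cell is wrong with probability at most $r/(100k)$. Markov's inequality gives the first claim.

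For the second, apply the first to the indicator vector of $S_1$. The query $\sum_ua_u\mathbf 1[x_u=1]-\tau$ has sensitivity at most 1. ∎

**Discussion:** Theorem 2 is not a privacy guarantee. It measures the cost of finding most unique individuals in a worst-case histogram, and does not constrain an attacker who targets one cell. Our attack uses offsets, which the attack in [2] does not, while our lower bound covers attacks with or without them. We have not determined the optimal cost when $s<B+b_2^2$. For error-free recovery outside the ranges stated above, our bounds differ by logarithmic factors.

## 6 Conclusion

We determined, up to a constant, how many linear queries one batch needs in order to recover most small counts from GPTT, provided $\min(n,k)\ge\max\{100,B+b_2^2\}$. For $n\le k$ and $\epsilon\le1/2$, threshold noise of scale $1/\epsilon$ slows the best attack by a factor $\Theta(1/\sqrt\epsilon)$. Adding query noise of the same scale raises this to $\Theta(1/(\epsilon\ln(1/\epsilon)))$. Against an interactive attacker, both factors disappear.
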